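# The Price of Unobservable Scenarios in Two-Stage Robust Stochastic Optimization with Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

In the robust stochastic optimization (RSO) model of Chen, Sim and Xiong, recourse decisions adapt to a discrete scenario. Under a Wasserstein ambiguity set, this scenario is never observed. We ask how closely a policy that sees only the uncertain parameters can match the objective value and the soft (expectation) constraints of a two-stage RSO solution. Without soft constraints nothing is lost. With them, the loss can grow as the square root of the radius. Consider a type-1 ball of radius $\theta$, with at most $S$ observations, $n$ dimensions and $M$ soft constraints, and let $k=\min\{M,n,\lfloor\log_2S\rfloor\}\ge1$. Suppose that the solution's costs are $L$-Lipschitz, that they differ across scenarios by at most $B$, and that $L\theta\le B/64$. Up to absolute constants, the worst-case loss is $\min\{B,(BL\theta k)^{1/2}\}$ for the $\ell_1$-norm, no norm is worse, and it is $\min\{B,(BL\theta\sqrt k)^{1/2}\}$ for the Euclidean norm. A linear program gives a policy that meets these bounds. No constant enlargement of the radius removes the loss. It disappears if the scenario probabilities range over a Wasserstein ball of radius $2\theta$ or, for the Euclidean norm, if both radii are set to $\sqrt2\,\theta$. For the radius on the probabilities, the factors $2$ and $\sqrt2$ are optimal for the $\ell_1$ and Euclidean norms, respectively.

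*Key words:* distributionally robust optimization, event-wise recourse adaptation, Wasserstein metric, expectation constraints.

---

## 1. Introduction

A model for dynamic decision-making under uncertainty promises that its objective value can be attained, and its constraints met, by acting on the information available. Decision rules usually keep this promise by construction. A rule is itself a policy, so restricting the recourse decisions to a class of rules can only make the model more conservative (Ben-Tal et al. 2004, Bertsimas et al. 2019).

The *robust stochastic optimization* (RSO) model of Chen et al. (2020) enlarges the class of tractable rules by assigning a separate affine rule to each outcome of a random scenario. It admits hard constraints, which hold for every realization, and soft constraints, which hold in worst-case expectation. It also covers the Wasserstein ambiguity set (Mohajerin Esfahani and Kuhn 2018) through a lifting with one scenario per past observation. A node of a scenario tree or a category of side information is eventually seen by the decision maker. The Wasserstein scenario is different. It records the observation from which a unit of probability mass was transported, and it is never revealed.

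In this paper, we determine the price of adapting to this unobservable scenario in two-stage problems. We measure it by how far the objective value and the soft constraints of an RSO solution must be relaxed before some implementable policy meets them. For type-1 balls under the $\ell_1$ and Euclidean norms, we find the worst-case price up to absolute constants whenever the radius is not too large. It scales with the square root of the radius. It depends on the size of the problem only through the smallest of three numbers: the number of soft constraints, the dimension, and the logarithm of the sample size. We then show that suitably uncertain scenario probabilities make every RSO solution implementable, and we identify how much uncertainty is needed.

The closest work is Bertsimas et al. (2022, Theorem 1). For the type-∞ ball, they show that overlapping decision rules give a valid upper bound for two-stage problems, because one can follow the cheapest applicable rule. The same argument justifies the two-stage Wasserstein examples of Chen et al. (2020), which have no soft constraints. It breaks down once there are two worst-case expectations, since no rule need be cheapest for both. To our knowledge, this case has not been studied. Fan and Hanasusanto (2024) and Thomä et al. (2024) use rules that are functions of the observed parameters, and Qi and Yang (2026) recover policies for a single worst-case expectation, so the issue does not arise there. Our rate also contrasts with the sensitivity theory of Bartl et al. (2021) and Gao et al. (2024), in which the cost of robustness for a single loss is of first order in the radius.

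Our proofs borrow several tools. We use the noise mechanisms of McSherry and Talwar (2007) and Hardt and Talwar (2010), and the resulting dependence on dimension and sample size is familiar from random partitions of metric spaces (Bartal 1996, Charikar et al. 1998, Lee and Naor 2005). For the dependence on the number of constraints, we adapt the perturbed leader of Hannan (1957) and Kalai and Vempala (2005), and the Markov chain method of Ball (1992).

**Notations.** We write $[N]=\{1,\dots,N\}$ and $[N]_0=[N]\cup\{0\}$. Random variables carry a tilde. The vector of ones is $\boldsymbol e$, and $\boldsymbol e_s$ is the $s$-th unit vector. We denote by $\mathrm{TV}$ the total variation distance, with values in $[0,1]$, and by $d_W$ the type-1 Wasserstein metric induced by a norm $\|\cdot\|$ on $\mathbb R^n$.

## 2. Framework for Implementability

Let $\mathcal U\subseteq\mathbb R^n$ be closed and convex, let $\hat{\mathbb P}$ be the empirical distribution of distinct observations $\hat{\boldsymbol u}_1,\dots,\hat{\boldsymbol u}_S\in\mathcal U$, and let $\theta>0$. The Wasserstein ambiguity set $\mathcal G_W(\theta)$ consists of the distributions $\mathbb P$ on $\mathcal U$ with $d_W(\mathbb P,\hat{\mathbb P})\le\theta$. By Chen et al. (2020, Theorem 2), it is the set of $\tilde{\boldsymbol u}$-marginals of the event-wise ambiguity set

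$$
\mathcal F_W(\theta)=\left\{\mathbb P\ \middle|\ (\tilde{\boldsymbol u},\tilde v,\tilde s)\sim\mathbb P,\ \ \mathbb E_{\mathbb P}[\tilde v]\le\theta,\ \ \mathbb P[(\tilde{\boldsymbol u},\tilde v)\in\mathcal Z_{\tilde s}]=1,\ \ \mathbb P[\tilde s=s]=\tfrac1S\ \ \forall s\in[S]\right\},
$$

where $\mathcal Z_s=\{(\boldsymbol u,v)\mid \boldsymbol u\in\mathcal U,\ v\ge\|\boldsymbol u-\hat{\boldsymbol u}_s\|\}$.

There is a here-and-now decision $\boldsymbol w$, and there are recourse decisions $\boldsymbol x$ and $\boldsymbol y$. We require $(\boldsymbol w,\boldsymbol x)\in\mathcal X$ for a given set $\mathcal X$, which may impose integrality. The objective ($m=0$), the soft constraints ($m\in[M]$) and the hard constraints ($m$ in a separate finite index set $\mathcal H$) are described by

$$
f_m(\boldsymbol w,\boldsymbol x,\boldsymbol y,\boldsymbol u)=\boldsymbol a_m^\top(\boldsymbol u)\boldsymbol w+\boldsymbol b_m^\top(\boldsymbol u)\boldsymbol x+\boldsymbol c_m^\top\boldsymbol y+d_m(\boldsymbol u),
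$$

with $\boldsymbol a_m,\boldsymbol b_m,d_m$ affine. Under full event-wise adaptation, the RSO model reads

$$
\begin{array}{lll}
\min & \displaystyle\sup_{\mathbb P\in\mathcal F_W(\theta)}\mathbb E_{\mathbb P}\big[f_0(\boldsymbol w,\boldsymbol x(\tilde s),\boldsymbol y(\tilde s,\tilde{\boldsymbol u},\tilde v),\tilde{\boldsymbol u})\big]\\
\text{s.t.} & \displaystyle\sup_{\mathbb P\in\mathcal F_W(\theta)}\mathbb E_{\mathbb P}\big[f_m(\boldsymbol w,\boldsymbol x(\tilde s),\boldsymbol y(\tilde s,\tilde{\boldsymbol u},\tilde v),\tilde{\boldsymbol u})\big]\le0 & \forall m\in[M]\\
& f_m(\boldsymbol w,\boldsymbol x(s),\boldsymbol y(s,\boldsymbol u,v),\boldsymbol u)\le0 & \forall(\boldsymbol u,v)\in\mathcal Z_s,\ s\in[S],\ m\in\mathcal H\\
& (\boldsymbol w,\boldsymbol x(s))\in\mathcal X,\quad \boldsymbol y(s,\cdot,\cdot)\text{ affine} & \forall s\in[S].
\end{array}\tag{1}
$$

We call a feasible solution of (1) an *event-wise solution*. Its *targets* are its objective value $\tau_0$ and the right-hand sides $\tau_1=\dots=\tau_M=0$.

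An *implementable policy* consists of a decision $\boldsymbol w$ and a measurable, possibly randomized, choice of $(\boldsymbol x,\boldsymbol y)$ given $\boldsymbol u$ alone. It must satisfy $(\boldsymbol w,\boldsymbol x)\in\mathcal X$ and the hard constraints at every $\boldsymbol u\in\mathcal U$, and the expectations below must exist. Its *excess* over the targets is

$$
\max_{m\in[M]_0}\Big\{\sup_{\mathbb P\in\mathcal G_W(\theta)}\mathbb E_{\mathbb P}[f_m(\boldsymbol w,\tilde{\boldsymbol x},\tilde{\boldsymbol y},\tilde{\boldsymbol u})]-\tau_m\Big\}.
$$

The *price* of an event-wise solution is the infimum of this excess over all implementable policies. These policies need not be affine and may use another $\boldsymbol w$. A positive price therefore means that the targets are out of reach altogether.

Given an event-wise solution, *rule* $s$ is the map $\boldsymbol u\mapsto(\boldsymbol x(s),\boldsymbol y(s,\boldsymbol u,\|\boldsymbol u-\hat{\boldsymbol u}_s\|))$. Every rule satisfies the hard constraints on all of $\mathcal U$, so any way of choosing a rule from $\boldsymbol u$ is an implementable policy. Let $g_m(s,\boldsymbol u)$ be the value of $f_m$ under rule $s$ at $\boldsymbol u$.

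**Proposition 1.** *Fix an event-wise solution.*

*(i) For each $\mathbb P\in\mathcal G_W(\theta)$, some implementable policy meets all targets under $\mathbb P$.*

*(ii) If $M=0$ or $S=1$, the price is at most zero.*

*Proof.* Each $\mathbb P\in\mathcal G_W(\theta)$ admits a coupling of $\tilde{\boldsymbol u}\sim\mathbb P$ with a uniform $\tilde s$ such that $\mathbb E\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde s}\|\le\theta$. Hence $\mathbb E[g_m(\tilde s,\tilde{\boldsymbol u})]\le\tau_m$ for all $m\in[M]_0$. For (i), draw the rule from the conditional distribution of $\tilde s$ given $\tilde{\boldsymbol u}$. If $S=1$, this policy does not depend on $\mathbb P$. If $M=0$, follow a rule that minimizes $g_0(s,\boldsymbol u)$, as in Bertsimas et al. (2022). □

Thus (1) certifies that every distribution has a good policy, whereas the decision maker needs one policy that is good for every distribution. The difference is visible in one dimension.

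**Proposition 2.** *Let $\mathcal U=[-1,1]$, and consider minimizing $w$ with a recourse decision $x\in[-1,1]$ and the two soft constraints given by $f_1=-ux+x-w$ and $f_2=-ux-x-w$. Suppose that $S$ is even, that $\theta\le1/2$, and that $\hat{\mathbb P}$ is within distance $\theta/2$ of the uniform distribution on $\mathcal U$. Then the optimal value of (1) is at most $-\frac12+\frac32\theta$, while every implementable policy that meets both soft constraints over $\mathcal G_W(\theta)$ has*
$$w\ge-\tfrac12+\tfrac14(2\theta)^{2/3}.$$

For $\theta<1/54$, the here-and-now decision returned by (1) has no feasible recourse policy. As the data accumulate and $\theta$ shrinks, the model accounts for a vanishing fraction of the true cost of robustness.

## 3. Price of Unobservable Scenarios

We say that an event-wise solution has *slope* $L>0$ and *spread* $B>0$ if

$$
|g_m(s,\boldsymbol u)-g_m(s,\boldsymbol u')|\le L\|\boldsymbol u-\boldsymbol u'\|\qquad\text{and}\qquad|g_m(r,\hat{\boldsymbol u}_t)-g_m(s,\hat{\boldsymbol u}_t)|\le B
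$$

for all $m\in[M]_0$, $r,s,t\in[S]$ and $\boldsymbol u,\boldsymbol u'\in\mathcal U$. Every event-wise solution has a finite slope and a finite spread. The slope measures how much the uncertainty matters, and the spread measures how much the scenario matters.

### Upper Bound

Let $\rho_{st}=\|\hat{\boldsymbol u}_s-\hat{\boldsymbol u}_t\|$. A stochastic matrix $\boldsymbol A\in\mathbb R^{S\times S}$ defines a policy: find the observation $\hat{\boldsymbol u}_t$ nearest to $\boldsymbol u$, breaking ties by index, and follow rule $r$ with probability $A_{tr}$. We choose $\boldsymbol A$ by the linear program

$$
\begin{array}{lll}
\min & \varepsilon\\
\text{s.t.} & \displaystyle 2\theta\beta_m+\frac1S\sum_{s\in[S]}\big(\alpha_{ms}-g_m(s,\hat{\boldsymbol u}_s)\big)\le\varepsilon & \forall m\in[M]_0\\
& \displaystyle \alpha_{ms}+\beta_m\rho_{st}\ge\sum_{r\in[S]}A_{tr}\,g_m(r,\hat{\boldsymbol u}_t) & \forall m\in[M]_0,\ s,t\in[S]\\
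& \boldsymbol A\boldsymbol e=\boldsymbol e,\quad \boldsymbol A\ge\boldsymbol 0,\quad \boldsymbol\beta\ge\boldsymbol 0.
\end{array}\tag{2}
$$

Throughout, $\gamma=1/2$ if the norm is Euclidean and $\gamma=1$ otherwise.

**Theorem 1.** *Let $M\ge1$, $S\ge2$ and $k=\min\{M,n,\lfloor\log_2S\rfloor\}$. For any norm and any event-wise solution with slope $L$ and spread $B$, the policy obtained from (2) has excess at most*
$$
11L\theta+\min\Big\{B,\ 10\sqrt{BL\theta\,k^{\gamma}}\Big\}.
$$

This policy keeps the here-and-now decision and all hard constraints. If $\mathcal X$ is convex, the randomization can be replaced by averaging the rules, since each $f_m$ is affine in $(\boldsymbol x,\boldsymbol y)$. For a fixed number of soft constraints, the bound is uniform in the dimension and the sample size.

### Lower Bound

The next result shows that no other policy does better in the worst case.

**Theorem 2.** *Let the norm be $\ell_1$ or Euclidean, let $k\ge1$ be an integer, and let $L\theta\le B/64$. There is an instance of (1) with $M=n=k$, $S=2^k$, a box support and only right-hand side uncertainty, which has an optimal solution with slope $L$, spread $B$ and price at least*
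$$
\tfrac18\min\Big\{B/2,\ \sqrt{BL\theta\,k^{\gamma}}\Big\}.
$$

**Corollary 1.** *Let the norm be $\ell_1$ or Euclidean, let $L\theta\le B/64$, and let $k=\min\{M,n,\lfloor\log_2S\rfloor\}\ge1$. Consider all instances with at most $M$ soft constraints, $n$ dimensions and $S$ observations. The supremum $\varepsilon^\star$ of the price over their event-wise solutions with slope $L$ and spread $B$ satisfies*
$$
\tfrac1{16}\min\Big\{B,\sqrt{BL\theta\,k^\gamma}\Big\}\ \le\ \varepsilon^\star\ \le\ 12\min\Big\{B,\sqrt{BL\theta\,k^\gamma}\Big\}.
$$

*Proof.* The assumption gives $L\theta\le\frac18\min\{B,\sqrt{BL\theta k^\gamma}\}$. Now combine Proposition 1 with Theorems 1 and 2. □

A single soft constraint already produces the square root. The extremal instances vary with $\theta$, and this is necessary. Indeed, for fixed observations and a fixed slope and spread, the choice $\boldsymbol A=\boldsymbol I$ has excess at most $3L\theta+2B\theta/\min_{s\ne t}\rho_{st}$ (see Step 1 in the proof of Theorem 1). Proposition 2 shows that a price of larger order than $\theta$ nevertheless occurs in a fixed model as the sample grows.

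### Other Wasserstein Metrics

For the type-$p$ ball with $p<\infty$, the lifting uses $v\ge\|\boldsymbol u-\hat{\boldsymbol u}_s\|^p$ and $\mathbb E[\tilde v]\le\theta^p$. For $p=\infty$, it confines $\boldsymbol u$ to within distance $\theta$ of $\hat{\boldsymbol u}_s$ in scenario $s$. The price is defined as before, using the type-$p$ ball.

The type-$p$ ball lies inside $\mathcal G_W(\theta)$. Hence Theorem 1 and its proof remain valid for $p<\infty$, provided that the rules, now evaluated at $v=\|\boldsymbol u-\hat{\boldsymbol u}_s\|^p$, have slope $L$ and spread $B$. The square root persists for every type when the sample size is unrestricted.

**Theorem 3.** *Let the norm be $\ell_1$ or Euclidean, let $k\ge1$ be an integer, and let $B,L,\theta>0$. There is an instance with $M=n=k$ and a solution with slope $L$ and spread $B$ that, for every $p\in[1,\infty]$, is feasible in the type-$p$ model and has price at least*
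$$
\tfrac18\min\Big\{B/16,\ \sqrt{BL\theta\,k^\gamma/8}\Big\}-L\theta .
$$

## 4. Implementable Event-Wise Ambiguity Sets

The lower bounds have a common cause. Moving mass away from an observation changes how often an implementable policy takes each action, yet the frequencies of the rules are fixed at $1/S$ in $\mathcal F_W(\theta)$. This suggests making the scenario probabilities uncertain. We define

$$
\mathcal F(\theta_1,\theta_2)=\left\{\mathbb P\ \middle|\ \begin{array}{l}(\tilde{\boldsymbol u},\tilde v,\tilde s)\sim\mathbb P,\quad \mathbb E_{\mathbb P}[\tilde v]\le\theta_1,\quad \mathbb P[(\tilde{\boldsymbol u},\tilde v)\in\mathcal Z_{\tilde s}]=1\\[2pt] \mathbb P[\tilde s=t]=\sum_{s\in[S]}\pi_{st}\ \ \forall t\in[S],\ \text{ for some }\boldsymbol\pi\in\mathcal T(\theta_2)\end{array}\right\},
$$

where

$$
\mathcal T(\theta_2)=\Big\{\boldsymbol\pi\in\mathbb R_+^{S\times S}\ \Big|\ \sum_{t}\pi_{st}=\tfrac1S\ \ \forall s\in[S],\quad \sum_{s,t}\pi_{st}\rho_{st}\le\theta_2\Big\}.
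$$

Note that $\mathcal F_W(\theta)=\mathcal F(\theta,0)$. The set $\mathcal F(\theta_1,\theta_2)$ is an event-wise ambiguity set whose probabilities range over a polytope described with $S^2$ variables. It allows zero probabilities, but these do not affect the worst-case expectations in (1), since any member can be mixed with a small multiple of a member of $\mathcal F(0,0)$.

In the next theorem, solutions are feasible for (1) with $\mathcal F(\theta_1,\theta_2)$ in place of $\mathcal F_W(\theta)$. Their price is still measured over $\mathcal G_W(\theta)$.

**Theorem 4.** *(i) For any norm, every event-wise solution over $\mathcal F(\theta,2\theta)$ has price at most zero. It suffices to follow the rule of the nearest observation.*

*(ii) For the Euclidean norm, every event-wise solution over $\mathcal F(\sqrt2\,\theta,\sqrt2\,\theta)$ has price at most zero. It suffices to follow rule $t$ with probability $\lambda_t(\boldsymbol u)$, where $\boldsymbol\lambda(\boldsymbol u)$ is the least-norm solution of*
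$$
\min_{\boldsymbol\lambda\ge\boldsymbol 0,\ \boldsymbol e^\top\boldsymbol\lambda=1}\ \ \sum_{t}\lambda_t\|\hat{\boldsymbol u}_t-\boldsymbol u\|^2+\Big\|\sum_t\lambda_t\hat{\boldsymbol u}_t-\boldsymbol u\Big\|^2. \tag{3}
$$

*(iii) Let the norm be $\ell_1$ or Euclidean, and let $0\le\kappa<2^\gamma$ and $C,B,L>0$. For all sufficiently small $\theta$, some instance has an event-wise solution over $\mathcal F(C\theta,\kappa\theta)$ with slope $L$, spread $B$ and price at least*
$$
\tfrac14\big(1-\kappa2^{-\gamma}\big)\sqrt{BL\theta}-\tfrac12CL\theta .
$$

The choice of rule in (i) and (ii) does not depend on the model or on the solution. Part (iii) shows that the factors $2$ and $\sqrt2$ on the probabilities cannot be lowered. With $\kappa=0$, it also shows that no constant enlargement of the radius makes (1) safe.

Under complete recourse, the conservatism of the modified model is limited as well.

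**Proposition 3.** *Suppose that some $\boldsymbol y^+$ satisfies $\boldsymbol c_m^\top\boldsymbol y^+\le-1$ for all $m\in\mathcal H$, and that every $f_m$ is $L_0$-Lipschitz in $\boldsymbol u$ whenever $(\boldsymbol w,\boldsymbol x)\in\mathcal X$. Let a deterministic implementable policy have worst-case expectations at most $\tau_m$, $m\in[M]_0$, over $\mathcal G_W(\theta_2)$. Then some event-wise decisions with the same $\boldsymbol w$ satisfy the hard constraints and have worst-case expectations at most $\tau_m+L_0(1+|\boldsymbol c_m^\top\boldsymbol y^+|)\theta_1$ over $\mathcal F(\theta_1,\theta_2)$.*

*Proof.* Let $(\boldsymbol x_s,\boldsymbol y_s)$ be the policy's decision at $\hat{\boldsymbol u}_s$, and set $\boldsymbol x(s)=\boldsymbol x_s$ and $\boldsymbol y(s,\boldsymbol u,v)=\boldsymbol y_s+L_0v\,\boldsymbol y^+$. On $\mathcal Z_s$, the value of $f_m$ is at most $f_m(\boldsymbol w,\boldsymbol x_s,\boldsymbol y_s,\hat{\boldsymbol u}_s)+L_0(1+\boldsymbol c_m^\top\boldsymbol y^+)v$. This gives the hard constraints. It also gives the bounds on the expectations, because the distribution of $\hat{\boldsymbol u}_{\tilde s}$ lies in $\mathcal G_W(\theta_2)$. □

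Under these assumptions, the model over $\mathcal F(\theta,2\theta)$ is safe at radius $\theta$, and it matches every deterministic policy at radius $2\theta$ up to a term linear in $\theta$.

## 5. Conclusion

The event-wise lifting represents the Wasserstein ambiguity set exactly, but decisions that adapt to its scenario use information that no one has. In two-stage problems this is harmless with a single worst-case expectation. With two or more, it can cost the square root of the radius, and uncertain scenario probabilities remove that cost within the RSO framework. We have not treated multi-stage models, mixture distributions with latent components, or the exact dependence on the sample size for types $p>1$.

## A. Proofs

In the lower bounds, a randomized policy enters only through its conditional mean given $\boldsymbol u$, because each $f_m$ is affine in $(\boldsymbol x,\boldsymbol y)$. The feasible sets in those instances are convex, so we may take the policy to be deterministic.

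**Proof of Proposition 2.** Let $\mathbb P_0$ be uniform on $[-1,1]$. Set $x(s)=1$ for the larger half of the observations and $x(s)=-1$ for the rest. The monotone coupling of $\tilde u\sim\mathbb P_0$ with $\hat u_{\tilde s}$ is optimal, and under it $x(\tilde s)=\operatorname{sign}\tilde u$. Hence $\frac1S\sum_s\hat u_sx(s)\ge\frac12-\frac\theta2$. Every distribution in $\mathcal F_W(\theta)$ therefore has $\mathbb E[x(\tilde s)]=0$ and $\mathbb E[-\tilde ux(\tilde s)]\le-\frac12+\frac32\theta$, which proves the first claim.

Let $\delta=(2\theta)^{1/3}\le1$ and $h(u)=\frac\delta2\operatorname{sign}(u)\mathbb 1\{|u|\le\delta\}$. Let $\mathbb P_\pm$ have density $1\pm h$ with respect to $\mathbb P_0$. Reflecting mass through the origin gives $d_W(\mathbb P_\pm,\mathbb P_0)\le\int_0^\delta 2t\cdot\frac\delta4\,dt=\frac\theta2$, so $\mathbb P_\pm\in\mathcal G_W(\theta)$. Averaging the first constraint under $\mathbb P_+$ and the second under $\mathbb P_-$ yields

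$$
w\ge\mathbb E_{\mathbb P_0}[(h(\tilde u)-\tilde u)x(\tilde u)]\ge-\int_0^1|h(t)-t|\,dt=-\frac12+\frac{\delta^2}4. \qquad\square
$$

**Proof of Theorem 1.** Write $K=M+1$, $g^m_{rt}=g_m(r,\hat{\boldsymbol u}_t)$ and $\bar g_m=\frac1S\sum_sg^m_{ss}$. For a uniform $\tilde s$, the distribution of $(\hat{\boldsymbol u}_{\tilde s},0,\tilde s)$ lies in $\mathcal F_W(\theta)$, so $\bar g_m\le\tau_m$.

*Step 1: Reduction to the observations.* For a stochastic matrix $\boldsymbol A$, define

$$
G_m(t)=\sum_rA_{tr}\,g^m_{rt},\qquad \Gamma(\boldsymbol A)=\max_{m\in[M]_0}\ \max_{\boldsymbol\pi\in\mathcal T(2\theta)}\Big\{\sum_{s,t}\pi_{st}G_m(t)-\bar g_m\Big\}.
$$

By linear programming duality, the optimal value of (2) is $\Gamma^\star=\min_{\boldsymbol A}\Gamma(\boldsymbol A)$.

Fix $\mathbb P\in\mathcal G_W(\theta)$, couple $\tilde{\boldsymbol u}\sim\mathbb P$ with $\tilde s$ as in Proposition 1, and let $\tilde t$ index the observation nearest to $\tilde{\boldsymbol u}$. Then

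$$
\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde t}\|\le\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde s}\|\qquad\text{and}\qquad\rho_{\tilde s\tilde t}\le2\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde s}\|. \tag{4}
$$

Thus the distribution of $(\tilde s,\tilde t)$ lies in $\mathcal T(2\theta)$, and the expectation of $f_m$ under the policy is at most $\mathbb E[G_m(\tilde t)]+L\theta$. The excess is therefore at most $\Gamma(\boldsymbol A)+L\theta$, and it remains to prove

$$
\Gamma^\star\le10L\theta+\min\big\{B,\,10\sqrt{BL\theta k^\gamma}\big\}. \tag{5}
$$

Subtracting a constant from $g_m$ does not change $\Gamma$, so we assume $\bar g_m=0$ for all $m$. We will use the following consequence of the definition of $\mathcal T(2\theta)$, valid for $\ell\ge0$:

$$
\frac1S\sum_tG_m(t)\le\mu\ \text{ and }\ G_m(t)-G_m(s)\le\ell\rho_{st}\ \ \forall m,s,t\quad\Longrightarrow\quad\Gamma(\boldsymbol A)\le\mu+2\ell\theta. \tag{6}
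$$

For $\boldsymbol A=\boldsymbol I$, we have $G_m(t)\le g^m_{ss}+L\rho_{st}+B\,\mathbb 1\{s\ne t\}$. Hence

$$
\Gamma(\boldsymbol I)\le2L\theta+B\min\big\{1,\ 2\theta/\min_{s\ne t}\rho_{st}\big\}.
$$

This proves (5) unless $10\sqrt{BL\theta k^\gamma}<B$, which we assume from now on. Below, $\sigma>0$ is a parameter to be optimized.

*Step 2: The cases $k=n$ and $k=\lfloor\log_2S\rfloor$.* Suppose that for some $D$ and every $\sigma$ there are distributions $\nu_1,\dots,\nu_S$ on $\mathbb R^n$ with

$$
\mathrm{TV}(\nu_s,\nu_t)\le\rho_{st}/\sigma\qquad\text{and}\qquad\int\|\boldsymbol z-\hat{\boldsymbol u}_t\|\,\nu_t(d\boldsymbol z)\le D\sigma. \tag{7}
$$

Let $\nu=\sum_t\nu_t$, $q_t=d\nu_t/d\nu$ and $A_{tr}=\int q_rq_t\,d\nu$. This matrix is symmetric and stochastic. Its $t$-th row is the image of $\nu_t$ under the Markov kernel $\boldsymbol z\mapsto(q_r(\boldsymbol z))_r$, so rows $s$ and $t$ are within $\rho_{st}/\sigma$ in total variation. Consequently,

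$$
G_m(t)-G_m(s)=\sum_r(A_{tr}-A_{sr})g^m_{rt}+\sum_rA_{sr}(g^m_{rt}-g^m_{rs})\le(B/\sigma+L)\rho_{st}.
$$

Integrating $\rho_{tr}\le\|\boldsymbol z-\hat{\boldsymbol u}_t\|+\|\boldsymbol z-\hat{\boldsymbol u}_r\|$ against $q_rq_t\,d\nu$ gives $\frac1S\sum_{t,r}A_{tr}\rho_{tr}\le2D\sigma$. Since $g^m_{rt}\le g^m_{rr}+L\rho_{tr}$ and $\boldsymbol A$ is doubly stochastic, $\frac1S\sum_tG_m(t)\le2DL\sigma$. By (6) and the best choice of $\sigma$,

$$
\Gamma^\star\le2L\theta+4\sqrt{BL\theta D}. \tag{8}
$$

We give four families that satisfy (7).

- *Any norm, $D=n$.* Let $\nu_t$ have density proportional to $\exp(-\|\boldsymbol z-\hat{\boldsymbol u}_t\|/\sigma)$. Then $\nu_s\ge e^{-\rho_{st}/\sigma}\nu_t$, which gives the first condition. The distance $\|\boldsymbol z-\hat{\boldsymbol u}_t\|$ has a gamma distribution with mean $n\sigma$.
- *Any norm, $D=2\ln S$.* Let $\nu_t$ put mass $\exp(-\rho_{tj}/(2\sigma))/Z_t$ on $\hat{\boldsymbol u}_j$, where the normalizing constant satisfies $Z_t\ge1$. Again $\nu_s\ge e^{-\rho_{st}/\sigma}\nu_t$. The entropy of $\nu_t$ equals $\ln Z_t+\frac1{2\sigma}\int\|\boldsymbol z-\hat{\boldsymbol u}_t\|\,d\nu_t$ and is at most $\ln S$.
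- *Euclidean norm, $D=\sqrt n/2$.* Let $\nu_t$ be the distribution of $\hat{\boldsymbol u}_t+\frac\sigma2\tilde{\boldsymbol\zeta}$, with $\tilde{\boldsymbol\zeta}$ standard normal. With $\Phi$ the normal distribution function, $\mathrm{TV}(\nu_s,\nu_t)=2\Phi(\rho_{st}/\sigma)-1\le\rho_{st}/\sigma$.
- *Euclidean norm, $D=\sqrt{2\ln S}$.* Round the previous random vector to its nearest observation $\hat{\boldsymbol u}_j$, which cannot increase total variation. Comparing the distances to $\hat{\boldsymbol u}_j$ and $\hat{\boldsymbol u}_t$ gives $\rho_{tj}^2\le\sigma\tilde{\boldsymbol\zeta}^\top(\hat{\boldsymbol u}_j-\hat{\boldsymbol u}_t)$. So $\rho_{tj}/\sigma$ is at most the maximum of zero and $S-1$ standard normal variables, whose mean is at most $\sqrt{2\ln S}$.

Since $2\ln S\le3\lfloor\log_2S\rfloor$, in each case some family has $D\le3k^\gamma$, and (8) implies (5).

*Step 3: The case $k=M$ with $\gamma=1$.* Let $\boldsymbol g_{rt}=(g^m_{rt})_{m\in[M]_0}$ and let $\tilde{\boldsymbol\xi}$ be uniform on $[0,\sigma]^K$. For $\boldsymbol\lambda\in\mathbb R^K$, define

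$$
h_t(\boldsymbol\lambda)=\min_{r\in[S]}\boldsymbol\lambda^\top\boldsymbol g_{rt},\qquad H_t(\boldsymbol\lambda)=\mathbb E\big[h_t(\boldsymbol\lambda+\tilde{\boldsymbol\xi})\big].
$$

The function $H_t$ is continuously differentiable, with

$$
\partial_mH_t(\boldsymbol\lambda)=\frac1\sigma\,\mathbb E\big[h_t(\boldsymbol\lambda+\tilde{\boldsymbol\xi}^{+})-h_t(\boldsymbol\lambda+\tilde{\boldsymbol\xi}^{-})\big], \tag{9}
$$

where $\tilde{\boldsymbol\xi}^+$ and $\tilde{\boldsymbol\xi}^-$ are obtained from $\tilde{\boldsymbol\xi}$ by setting its $m$-th coordinate to $\sigma$ and $0$.

Fix a maximizer $\boldsymbol\lambda$ of $\sum_tH_t$ over the probability simplex. Let $\tilde r(t)$ be the smallest index minimizing $(\boldsymbol\lambda+\tilde{\boldsymbol\xi})^\top\boldsymbol g_{rt}$, and let $A_{tr}$ be the probability that $\tilde r(t)=r$. Almost surely, $h_t$ is differentiable at $\boldsymbol\lambda+\tilde{\boldsymbol\xi}$ with gradient $\boldsymbol g_{\tilde r(t)t}$. Hence $G_m(t)=\partial_mH_t(\boldsymbol\lambda)$.

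Comparing $\tilde r(t)$ with the index $t$ gives $\boldsymbol\lambda^\top\boldsymbol g_{\tilde r(t)t}\le\boldsymbol\lambda^\top\boldsymbol g_{tt}+B\|\tilde{\boldsymbol\xi}\|_1$. Together with the first-order optimality condition for $\boldsymbol\lambda$, this shows that for every $m$,

$$
\frac1S\sum_tG_m(t)\le\frac1S\sum_t\boldsymbol\lambda^\top\nabla H_t(\boldsymbol\lambda)\le\frac{BK\sigma}2.
$$

Moreover, $|h_t(\boldsymbol\mu)-h_s(\boldsymbol\mu)|\le L\rho_{st}\|\boldsymbol\mu\|_1$ for all $\boldsymbol\mu$, so (9) gives $G_m(t)-G_m(s)\le2L\rho_{st}(1+K\sigma)/\sigma$. By (6), the best choice of $\sigma$ and $K\le2M$,

$$
\Gamma^\star\le2\sqrt{2BL\theta K}+4KL\theta\le4\sqrt{BL\theta M}+8ML\theta.
$$

The assumption $10\sqrt{BL\theta M}<B$ gives $ML\theta\le\sqrt{BL\theta M}/10$, and (5) follows.

*Step 4: The case $k=M$ with the Euclidean norm.* The function $\Gamma$ is a maximum of finitely many affine functions of $\boldsymbol A$, one for each $m$ and each vertex of $\mathcal T(2\theta)$. By the minimax theorem, there are weights $\lambda_m\ge0$ summing to one and plans $\boldsymbol\pi^m\in\mathcal T(2\theta)$ such that

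$$
\Gamma^\star=\min_{\boldsymbol A}\sum_m\lambda_m\sum_{s,t}\pi^m_{st}G_m(t). \tag{10}
$$

We may therefore tailor $\boldsymbol A$ to these $K$ plans.

For maps $\phi,\phi'$ from $[S]$ to a Euclidean space, let $\langle\phi,\phi'\rangle=\frac1S\sum_s\phi_s^\top\phi'_s$. Define

$$
\mathcal E(\phi)=\sum_{m\in[M]_0}\sum_{s,t}\pi^m_{st}\frac{\|\phi_s-\phi_t\|^2}{\rho_{st}+\theta}=\langle\phi,\boldsymbol\Lambda\phi\rangle,
$$

where $\boldsymbol\Lambda$ is the Laplacian of a weighted graph on $[S]$, and matrices act on $\phi$ coordinate by coordinate. Put $\boldsymbol A=(\boldsymbol I+\sigma\boldsymbol\Lambda)^{-1}$. This matrix is symmetric, satisfies $\boldsymbol A\boldsymbol e=\boldsymbol e$, and is entrywise nonnegative as the inverse of a nonsingular M-matrix. For $z\ge0$ we have $z/(1+\sigma z)^2\le1/(4\sigma)$ and $1-1/(1+\sigma z)\le\sigma z$. Diagonalizing $\boldsymbol\Lambda$ thus gives

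$$
\mathcal E(\boldsymbol A\phi)\le\frac{\langle\phi,\phi\rangle}{4\sigma}\qquad\text{and}\qquad\langle\phi,(\boldsymbol I-\boldsymbol A)\phi\rangle\le\sigma\mathcal E(\phi).
$$

Since $\sum_{s,t}\pi^m_{st}(\rho_{st}+\theta)\le3\theta$, the first inequality and the Cauchy–Schwarz inequality show that for every $m$,

$$
\sum_{s,t}\pi^m_{st}\|(\boldsymbol A\phi)_t-(\boldsymbol A\phi)_s\|\le\sqrt{\frac{3\theta}{4\sigma}\langle\phi,\phi\rangle}. \tag{11}
$$

The second inequality, applied to the map $\hat{\boldsymbol u}:s\mapsto\hat{\boldsymbol u}_s$, gives

$$
\frac1S\sum_{s,r}A_{sr}\rho_{sr}^2=2\langle\hat{\boldsymbol u},(\boldsymbol I-\boldsymbol A)\hat{\boldsymbol u}\rangle\le2\sigma\mathcal E(\hat{\boldsymbol u})\le4\sigma K\theta. \tag{12}
$$

Estimate (11) concerns a fixed function of the rule $r$, whereas $g^m_{rt}$ also depends on $t$. We therefore bound $g^m_{rt}$ by an expression in which the two indices separate. Fix $m$, and let $b_t=\min_rg^m_{rt}$ and $\chi_r=g^m_{rr}-b_r\in[0,B]$. Then $|b_t-b_s|\le L\rho_{st}$, and

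$$
g^m_{rt}\le b_t+\chi_r+\min\{B,2L\rho_{rt}\}\le b_t+\chi_r+2B\big(1-e^{-2L\rho_{rt}/B}\big).
$$

For every $c>0$, the kernel $\exp(-c\|\boldsymbol u-\boldsymbol u'\|)$ is positive semidefinite on Euclidean space (Schoenberg 1938). Hence there are unit vectors $\phi_r\in\mathbb R^S$ with $\phi_r^\top\phi_t=e^{-2L\rho_{rt}/B}$, and

$$
G_m(t)\le b_t+(\boldsymbol A\chi)_t+2B\big(1-(\boldsymbol A\phi)_t^\top\phi_t\big).
$$

For any $s$, the bound $1-\phi_r^\top\phi_t\le2L(\rho_{sr}+\rho_{st})/B$ gives

$$
1-(\boldsymbol A\phi)_t^\top\phi_t\le\|(\boldsymbol A\phi)_t-(\boldsymbol A\phi)_s\|+\frac{2L}B\Big(\rho_{st}+\sum_rA_{sr}\rho_{sr}\Big).
$$

Combining the last two displays,

$$
G_m(t)\le b_s+(\boldsymbol A\chi)_s+5L\rho_{st}+|(\boldsymbol A\chi)_t-(\boldsymbol A\chi)_s|+2B\|(\boldsymbol A\phi)_t-(\boldsymbol A\phi)_s\|+4L\sum_rA_{sr}\rho_{sr}.
$$

Now average under $\boldsymbol\pi^m$, whose first marginal is uniform. The first two terms contribute $\bar g_m=0$, and the third at most $10L\theta$. For the next two, apply (11) to $\chi-B/2$ and to $\phi$. For the last, use (12) and Jensen's inequality. We obtain

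$$
\sum_{s,t}\pi^m_{st}G_m(t)\le10L\theta+\frac{5\sqrt3}4B\sqrt{\theta/\sigma}+8L\sqrt{\sigma K\theta}.
$$

The right-hand side does not depend on $m$. By (10), the best choice of $\sigma$ and $K\le2M$,

$$
\Gamma^\star\le10L\theta+2\big(10\sqrt6\,BL\theta\sqrt M\big)^{1/2}\le10L\theta+10\big(BL\theta\sqrt M\big)^{1/2}.
$$

This proves (5) in the last case. □

**Proof of Theorem 2.** Set

$$
\Delta=\min\Big\{\frac B2,\sqrt{BL\theta k^\gamma}\Big\},\qquad\delta=\frac\Delta{Lk^\gamma},\qquad\eta=\frac\Delta B,\qquad\ell=Lk^{\gamma-1}.
$$

Then $\eta\le1/2$, $\eta\delta\le\theta$, $\ell k\delta=\Delta$, $L\theta\le\Delta/8$ and $\ell\|\cdot\|_1\le L\|\cdot\|$.

Let $\mathcal U=[0,\delta]^k$, and take its $2^k$ vertices as the observations. There is no here-and-now decision. We require $\boldsymbol x\in[0,1]^k$, the hard constraints are $y_i\ge\pm(u_i-\delta x_i)$ for $i\in[k]$, and

$$
f_0=\ell\,\boldsymbol e^\top\boldsymbol y-\frac B2\Big(\frac{\boldsymbol e^\top\boldsymbol x}k-\frac12\Big),\qquad f_m=\ell\,\boldsymbol e^\top\boldsymbol y+\frac B2\Big(x_m-\frac12\Big)-L\theta\quad\forall m\in[k].
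$$

Consider $\boldsymbol x(s)=\hat{\boldsymbol u}_s/\delta$ and $y_i(s,\boldsymbol u,v)=|u_i-\hat u_{si}|$, which is affine on $\mathcal U$. Under every distribution in $\mathcal F_W(\theta)$, we have $\mathbb E[x_m(\tilde s)]=1/2$ and $\mathbb E[\ell\,\boldsymbol e^\top\boldsymbol y]\le L\theta$. This solution is therefore feasible with $\tau_0\le L\theta$. It has slope $L$, and it has spread $B$ because $\Delta+B/2\le B$.

To see that it is optimal, move a fraction $L\theta/\Delta\le1/2$ of the mass in each scenario to the opposite vertex, with $v$ equal to the distance moved. The diagonal has length $\delta k^\gamma=\Delta/L$, so this distribution lies in $\mathcal F_W(\theta)$. For any event-wise solution, the values of $y_i$ at the two ends of a diagonal sum to at least $\delta$, whence $\mathbb E[\ell\,\boldsymbol e^\top\boldsymbol y]\ge L\theta$. Since $f_0+\frac1k\sum_{m\in[k]}f_m=2\ell\,\boldsymbol e^\top\boldsymbol y-L\theta$, every event-wise solution has objective value at least $L\theta$.

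Now take an implementable policy with excess $\varepsilon$, and let

$$
\omega_m=\mathbb E_{\hat{\mathbb P}}[x_m\mid\tilde u_m=\delta]-\mathbb E_{\hat{\mathbb P}}[x_m\mid\tilde u_m=0],\qquad\bar\omega=\frac1k\sum_{m\in[k]}\omega_m.
$$

The hard constraints give $\mathbb E_{\hat{\mathbb P}}[y_m]\ge\delta(1-\omega_m)/2$. Let $\mathbb P_m$ be the product distribution on the vertices under which $\tilde u_m=\delta$ with probability $\frac12+\eta$ and the other coordinates are uniform. Then $d_W(\mathbb P_m,\hat{\mathbb P})\le\eta\delta\le\theta$ and $\mathbb E_{\mathbb P_m}[x_m]-\mathbb E_{\hat{\mathbb P}}[x_m]=\eta\omega_m$. Using $\boldsymbol y\ge\boldsymbol 0$ under $\mathbb P_m$,

$$
2\varepsilon\ge\mathbb E_{\hat{\mathbb P}}[f_0]-L\theta+\frac1k\sum_{m\in[k]}\mathbb E_{\mathbb P_m}[f_m]\ge\frac\Delta2(1-\bar\omega)+\frac{B\eta}2\bar\omega-2L\theta=\frac\Delta2-2L\theta\ge\frac\Delta4. \qquad\square
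$$

**Proof of Theorem 3.** Set $\Delta=\min\{B/16,\sqrt{BL\theta k^\gamma/8}\}$, $\delta=\Delta/(Lk^\gamma)$ and $\eta=4\Delta/B$. Then $\eta\le1/4$ and $\eta\delta\le\theta/2$.

Let $\mathcal U=[-\delta,\delta]^k$. Divide it into $N^k$ equal cubes of diameter at most $\theta/2$, with $N$ even, and take their centers as the observations. The only decision is $\boldsymbol x\in[-1,1]^k$. With $\psi=\frac\Delta2-L\theta-\frac\Delta{k\delta}\boldsymbol u^\top\boldsymbol x$, let

$$
f_0=\psi-\frac B{4k}\boldsymbol e^\top\boldsymbol x,\qquad f_m=\psi+\frac B4x_m\quad\forall m\in[k].
$$

The solution $\boldsymbol x(s)=\operatorname{sign}\hat{\boldsymbol u}_s$ has slope $L$, and it has spread $B$ because $2\Delta+B/2\le B$. Averaged over $s$, we have $x_m(s)=0$ and $|\hat u_{sm}|=\delta/2$. Every lifted type-$p$ distribution satisfies $\mathbb E\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde s}\|\le\theta$, and hence $\mathbb E[\psi]\le0$. The solution is thus feasible with $\tau_0\le0$.

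Let $\mathbb P_0$ be uniform on $\mathcal U$, and let $\mathbb P_m$ have density $1+\eta\operatorname{sign}u_m$ with respect to $\mathbb P_0$. The distribution functions of $\tilde u_m$ under $\mathbb P_m$ and $\mathbb P_0$ differ by at most $\eta/2$, and the latter has slope $1/(2\delta)$. The monotone coupling in coordinate $m$ therefore moves every point by at most $\eta\delta\le\theta/2$. It follows that $\mathbb P_0,\dots,\mathbb P_k$ lie in the type-∞ ball, and so in every type-$p$ ball.

For an implementable policy with excess $\varepsilon$, we use $|\boldsymbol u^\top\boldsymbol x|\le k\delta$ and $B\eta/4=\Delta$ to obtain

$$
\begin{aligned}
2\varepsilon&\ge\mathbb E_{\mathbb P_0}[f_0]+\frac1k\sum_{m\in[k]}\mathbb E_{\mathbb P_m}[f_m]\\
&\ge\Delta-2L\theta-\eta\Delta+\frac\Delta k\sum_{m\in[k]}\mathbb E_{\mathbb P_0}\Big[\Big(1-\frac{2|\tilde u_m|}\delta\Big)\operatorname{sign}(\tilde u_m)\,x_m\Big].
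\end{aligned}
$$

Each of the last expectations is at least $-\int_0^1|1-2t|\,dt=-\frac12$. Hence $2\varepsilon\ge\Delta/4-2L\theta$. □

**Proof of Theorem 4.** For (i) and (ii), fix $\mathbb P\in\mathcal G_W(\theta)$, couple $\tilde{\boldsymbol u}\sim\mathbb P$ with $\tilde s$ as in Proposition 1, and let $\tilde t$ be the rule chosen from $\tilde{\boldsymbol u}$. It suffices to show that the distribution of $(\tilde{\boldsymbol u},\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde t}\|,\tilde t)$ lies in the stated ambiguity set, for then $\mathbb E[g_m(\tilde t,\tilde{\boldsymbol u})]\le\tau_m$ for all $m$. We take $\boldsymbol\pi$ to be the distribution of $(\tilde s,\tilde t)$. Part (i) then follows from (4).

For (ii), the map $\boldsymbol\lambda(\cdot)$ is measurable, as the pointwise limit of the continuous solutions of (3) with a vanishing quadratic penalty. Fix $\boldsymbol u$, and write $\boldsymbol z_t=\hat{\boldsymbol u}_t-\boldsymbol u$, $\bar{\boldsymbol z}=\sum_t\lambda_t\boldsymbol z_t$ and $q=\sum_t\lambda_t\|\boldsymbol z_t\|^2$. For each $s$, comparison with the feasible point $\boldsymbol e_s$ gives $q\le2\|\boldsymbol z_s\|^2$. The first-order optimality condition gives $\|\boldsymbol z_s\|^2+2\bar{\boldsymbol z}^\top\boldsymbol z_s\ge q+2\|\bar{\boldsymbol z}\|^2$, and therefore

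$$
\sum_t\lambda_t\rho_{st}^2=q-2\bar{\boldsymbol z}^\top\boldsymbol z_s+\|\boldsymbol z_s\|^2\le2\|\boldsymbol z_s\|^2.
$$

By Jensen's inequality, both $\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde t}\|$ and $\rho_{\tilde s\tilde t}$ have conditional mean at most $\sqrt2\,\|\tilde{\boldsymbol u}-\hat{\boldsymbol u}_{\tilde s}\|$ given $(\tilde s,\tilde{\boldsymbol u})$. This proves (ii).

For (iii), let $\bar\kappa=\kappa2^{-\gamma}<1$, fix an integer $S\ge2/(1-\bar\kappa)$, and suppose that $L\theta\le B/S^2$. Set $\delta=\sqrt{B\theta/L}$ and $\eta=\sqrt{L\theta/B}\le1/S$. Then $\eta\delta=\theta$ and $L\delta=B\eta=\sqrt{BL\theta}\le B$.

Take $\mathcal U=[0,\delta]^S$ and $\hat{\boldsymbol u}_s=\delta\boldsymbol e_s$, so that $\rho_{st}=2^\gamma\delta$ for $s\ne t$. The only decision $\boldsymbol x$ lies in the probability simplex, and

$$
f_0=L(\delta-\boldsymbol u^\top\boldsymbol x),\qquad f_m=B\Big(\frac1S-\bar\kappa\eta-x_m\Big)\quad\forall m\in[S].
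$$

In $\mathcal F(C\theta,\kappa\theta)$, every scenario has probability at least $\frac1S-\frac{\kappa\theta}{2^\gamma\delta}=\frac1S-\bar\kappa\eta$. Hence $\boldsymbol x(s)=\boldsymbol e_s$ is feasible, with $\tau_0\le CL\theta$, slope $L$ and spread $B$.

Take an implementable policy with excess $\varepsilon$, and let $\bar\omega=\frac1S\sum_sx_s(\hat{\boldsymbol u}_s)$. Then $\mathbb E_{\hat{\mathbb P}}[f_0]=L\delta(1-\bar\omega)$. Let $\mathbb P_m\in\mathcal G_W(\theta)$ be obtained from $\hat{\mathbb P}$ by moving mass $\eta$ from $\hat{\boldsymbol u}_m$ to the origin. Since the coordinates of $\boldsymbol x$ sum to one,

$$
\frac1S\sum_{m\in[S]}\mathbb E_{\mathbb P_m}[x_m]=\frac1S+\eta\Big(\frac1S-\bar\omega\Big).
$$

Therefore

$$
2\varepsilon\ge L\delta(1-\bar\omega)-CL\theta+B\eta\Big(\bar\omega-\frac1S-\bar\kappa\Big)\ge\frac{1-\bar\kappa}2\sqrt{BL\theta}-CL\theta. \qquad\square
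$$
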